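# A NEARLY QUADRATIC COST OF DETERMINISM FOR HIDDEN ORDERS UNDER TARGET RESELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the optimal exponent for derandomizing proper equivalence-query learning when counterexamples are first disagreements in one hidden order and the target may be reselected on every round. *Randomization is Necessary for Learning from Symmetric Equivalence Queries* found a gap of less than a factor of two for this protocol on singleton classes, and asked whether other classes separate deterministic from randomized learning. We construct finite binary classes on which a randomized learner uses $N^{1+o(1)}$ expected queries, while every deterministic proper learner needs more than $N^2$. The randomized learner is proper, but it repeats queries that have already been eliminated. The exponent cannot be improved: on every finite binary class, randomized cost $R$ implies deterministic cost at most $2R^2$. We also prove that reselection can erase a polynomial advantage of randomization. When only returned labels constrain later targets, a second family has randomized cost $O(q^2)$ with a fixed target, whereas its randomized cost under reselection and its deterministic cost are both $\Theta(q^3)$.

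## 1 INTRODUCTION

In the equivalence-query model (Angluin, 1988), a learner submits hypotheses until one equals the target, and each rejection comes with a counterexample. Braverman et al. (2026) study teachers who return the first disagreement in some order of the domain. For a known teacher of this kind, they give a randomized proper learner whose expected cost is linear in the Littlestone dimension $d$. Their guarantee holds even if the target changes between rounds.

Anonymous (2026) measures the cost of determinism in this setting. One known order costs at most $d+1$ deterministic queries. A known mixture of orders, with target reselection, can cost $\Theta(\sqrt n)$ on the class $C_n$ of $n$ singletons. For one *hidden* order, that paper computes the values on $C_n$: they are $n$ for deterministic learners and $(n+1)/2$ for randomized ones. Its open problem O-I asks, among other things, whether a hidden order separates the two kinds of learner on some other class.

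We show that the separation can be nearly quadratic (Theorem 3.1) and is never more than quadratic (Theorem 4.1).

**Why reselection matters.** A fixed target and a fixed order determine one list of labeled examples, and each query receives the first entry it violates. That list cannot react to the learner's coins. Reselection removes this protection. By choosing a target that shares an early error with the expected query, the environment can skip that entry and deliver a later one. This freedom can cancel a polynomial gain from randomization (Theorem 5.1). A separation for fixed targets therefore does not settle the question under reselection.

### 1.1 A PHASE DIAGRAM AND OUR CONTRIBUTIONS

Write $R^{\rm fix}$ and $R^{\rm res}$ for the randomized hidden-order values with a fixed and a reselected target. The deterministic value $D$ is the same in both protocols.

Table 1: Proper learning of finite binary classes with a hidden order. Every class satisfies $R^{\rm fix}\le R^{\rm res}\le D\le2(R^{\rm fix})^2$.

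| Class | $R^{\rm fix}$ | $R^{\rm res}$ | $D$ |
|---|---|---|---|
| Singletons (Anonymous, 2026) | $(n+1)/2$ | $(n+1)/2$ | $n$ |
| Iterated scheduled classes (Section 3) | $N^{1+o(1)}$ | $N^{1+o(1)}$ | $N^{2+o(1)}$ |
| Subset trees (Section 5) | $O(q^2)$ | $\Theta(q^3)$ | $\Theta(q^3)$ |

**A nearly quadratic separation under reselection (Section 3).** One operation on classes multiplies the deterministic cost by at least about $m^2$, but the randomized cost against a fixed list by only $O(m)$. Its output consists of $m$ tracks, and a reselected target can disturb only one track per round. Random audits exploit this restriction to recover the answers of a fixed list.

**The exponent two is optimal (Section 4).** We build a hard order one example at a time against the distribution of the learner's queries. This gives $D\le2(R^{\rm fix})^2$.

**Reselection can erase the advantage (Section 5).** We give a polynomial separation between the two target protocols for randomized learners.

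**Reading guide.** The main text contains the constructions, statements and proof ideas. Appendices A, B and C contain the complete proofs for Sections 3, 4 and 5.

## 2 MODEL AND QUANTIFIER CONVENTIONS

### 2.1 Hidden orders and target protocols

All domains and classes are finite, and labels are binary. A class may be presented with several names for the same function. We count queries and place no limit on computation.

The environment fixes a total order of the domain $X$. It may use the learner's algorithm in doing so, but not the learner's coins. The learner knows the class $\mathcal H$ and does not know the order. A query is any $h\in\mathcal H$, including one already eliminated. If $h$ equals the current target, it is accepted. Otherwise the learner receives the first point where they differ, with the target's label. The accepted query is counted.

In the *fixed-target protocol*, the target is chosen together with the order. In the *reselection protocol*, a target is chosen on each round, after the history is known and before that round's query is drawn. It must satisfy all labeled examples returned so far, and nothing else constrains it. This is the label-only convention of Anonymous (2026). The values $R^{\rm fix}$ and $R^{\rm res}$ are the optimal worst-case expected query counts.

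### 2.2 Hardness and refuters

A concept $h$ *violates* an example $(x,y)$ if $h(x)\ne y$. A set of examples is *consistent* if some concept violates none of them.

Call every consistent set $0$-hard. Call a consistent set $P$ *$t$-hard* if every $h\in\mathcal H$ violates an example $e$ for which $P\cup\{e\}$ is $(t-1)$-hard. Let $E(\mathcal H)$ be the largest $t$ for which $\varnothing$ is $t$-hard. Equivalently, $E(\mathcal H)$ is the number of successive queries that an adversary can reject with jointly consistent counterexamples.

**Lemma 2.1 (Deterministic value).** *Under either target protocol, the deterministic hidden-order value is $D(\mathcal H)=E(\mathcal H)+1$.*

This elementary fact extends the replay argument in Proposition H.1 of Anonymous (2026). Appendix B proves it.

A *list* is a finite sequence of examples, possibly inconsistent. It answers a query with the first entry that the query violates. If there is no such entry, the query *passes*. A *refuter of cost $r$* for $\mathcal H$ is a randomized procedure that queries members of $\mathcal H$ until a query passes or the received examples are inconsistent. It must use at most $r$ expected queries on every fixed hidden list.

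## 3 A NEARLY QUADRATIC SEPARATION UNDER RESELECTION

**Theorem 3.1 (Separation under reselection).** *For every integer $L\ge4$ there is a finite binary class $\mathcal H_L$ such that, with a hidden order and proper queries that may be version-inconsistent,*
$$D(\mathcal H_L)>2^{2L^2},\qquad R^{\rm res}(\mathcal H_L)\le2^{L^2+O(L\log L)}.$$

Taking $N=2^{L^2}$ gives the separation in the abstract. The class $\mathcal H_L$ is obtained by applying the following operation $L$ times.

### 3.1 SCHEDULED CLASSES

Let $\mathcal G$ be a class on $X$, and let $m\ge16$. There are $m$ *tracks*, and track $j$ has *cells* $(j,1),\dots,(j,m)$.

A *schedule* is a word $w$ over $[m]$ in which each letter occurs at most $m-1$ times. Write $n_j(w)$ for the number of occurrences of $j$, and $v\preceq w$ if $v$ is a prefix of $w$. Under $w$, the cells $(j,i)$ with $i\le n_j(w)$ are *closed*, and the cell $(j,n_j(w)+1)$ is *open*. A *record* for $w$ assigns a member of $\mathcal G$ to every closed cell.

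The concepts of the *scheduled class* $S_m(\mathcal G)$ are the triples $(w,j,g)$, where $w$ is a schedule, $j$ is a track and $g\in\mathcal G^m$. Given a schedule $v$ with record $\theta$, this concept *matches* $(v,\theta)$ if
$$v\preceq w\qquad\text{and}\qquad g_i=\theta(j,i)\ \text{ for all } i\le n_j(v).$$

The points are the tuples $(v,\theta,k,x,b)$. Here $k$ is a track, $v$ is a schedule that is empty or ends in $k$, $\theta$ is a record for $v$, $x\in X$, and $b\in\{0,1\}$. The label of $(w,j,g)$ at this point is
$$
\begin{cases}
1-b,&\text{if it does not match }(v,\theta),\\
b,&\text{if it matches and }j\ne k,\\
g_{n_k(v)+1}(x),&\text{if it matches and }j=k.
\end{cases}\tag{1}
$$

Thus each cell holds a copy of the learning problem for $\mathcal G$. A point that addresses a newly opened cell also names the contents of every cell closed earlier, on every track.

**Lemma 3.2 (Deterministic amplification).** *If $E(\mathcal G)\ge1$, then $E(S_m(\mathcal G))\ge m^2E(\mathcal G)$.*

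*Proof idea.* The adversary plays a separate game in each cell. It writes the schedule in the order in which the learner finishes these games, so the records reveal nothing about unfinished cells (Appendix A.1).

### 3.2 FIXED LISTS

**Proposition 3.3 (Refuter amplification).** *If $\mathcal G$ has a refuter of cost $r$, then $S_m(\mathcal G)$ has a refuter of cost $8mr+m^2$.*

*Proof idea.* A fixed list commits to one schedule. The refuter gives track $j$ weight $2^{-n_j(w)}$, samples a track by weight, and works in its open cell. With probability at least $1/2$, that cell closes no earlier than the open cells of half of the weight. The record received on its closing then closes all of those cells at once. Only $O(m)$ of the $m^2$ cells are worked on in expectation (Appendix A.3).

### 3.3 AUDITING A RESELECTED TARGET

Seen from inside one cell, targets on other tracks look like fixed functions that need not belong to $\mathcal G$. Moreover, a query may have to be repeated after the environment has seen it. The induction uses a game that allows both effects.

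An *arena* over $\mathcal G$ consists of a finite set $Z$, a map $Z\to X$, and a set $F$ of functions $Z\to\{0,1\}$ called *spectators*. Concepts of $\mathcal G$ are evaluated on $Z$ through the map. The learner knows the arena, while a total order on $Z$ is hidden. A round has four steps.

1. The environment names a target in $\mathcal G\cup F$ that satisfies all earlier responses.
2. The learner draws a query from $\mathcal G$.
3. The environment may *swap* the target for another one that satisfies all earlier responses.
4. The first disagreement in $Z$ is returned, with the target's label.

The game ends when there is no disagreement, when the responses eliminate all of $\mathcal G$, or when a response eliminates some spectator. Let $\rho(\mathcal G,s)$ be the supremum, over arenas, of the optimal worst-case expected number of rounds when at most $s$ swaps are allowed in total.

Taking $Z=X$ and $F=\varnothing$ gives $R^{\rm res}(\mathcal G)\le\rho(\mathcal G,0)$. Querying each concept once gives $\rho(\mathcal G,s)\le|\mathcal G|$.

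**Proposition 3.4 (Amplification under reselection).** *Let $\mathcal G$ have a refuter of integer cost $r$. Let $K,t$ be positive integers, put $T=4Kr$ and $\lambda=\lfloor\log_2T\rfloor+1$, and suppose that*
$$K>7\lambda,\qquad t\ge8s,\qquad t\ge32\ln(8KT\lambda).$$
*Then*
$$\rho(S_m(\mathcal G),s)\le Km\,\rho(\mathcal G,s+m^2)+m^2+2(m^2+1)\,tKT\lambda .$$

*Proof idea.* While at least $K$ tracks survive, run refuters in $K$ open cells. Only the track containing the target can receive an answer out of order. Recheck past answers in randomly sampled batches whose sizes follow a binary counter. At any moment the stored answers come from at most $\lambda$ batches, and with high probability each batch is unreliable for at most seven tracks. Some refuter therefore has an entirely correct transcript and advances.

Once fewer than $K$ tracks survive, fewer than $Km$ cells remain. These are handled recursively (Appendix A.4).

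### 3.4 ITERATING THE CONSTRUCTION

The overhead of auditing multiplies only the cost $r$ against a fixed list. It does not compound from level to level.

*Proof of Theorem 3.1.* Put $m=2^L$. Let $\mathcal G_0$ consist of both functions on one point, let $\mathcal G_{\ell+1}=S_m(\mathcal G_\ell)$, and set $\mathcal H_L=\mathcal G_L$. Since $E(\mathcal G_0)=1$, Lemmas 2.1 and 3.2 give $D(\mathcal H_L)>m^{2L}=2^{2L^2}$.

By Proposition 3.3 and induction, $\mathcal G_\ell$ has a refuter of cost $r_\ell=m(9m)^\ell$. For $\ell<L$ we have $r_\ell\le2^{2L^2}$. Take $K=20L^2$ and $t=8Lm^2$. For $L\ge4$,
$$7\lambda\le14L^2+7\log_2(160L^2)<K,\qquad \ln(8KT\lambda)\le\ln(32K^3)+2L^2\le t/32 .$$
Proposition 3.4 therefore applies at each level, for every $s\le Lm^2$.

Set $\rho_\ell=\rho(\mathcal G_\ell,(L-\ell)m^2)$. Then $\rho_0\le2$ and, for an absolute constant $C$,
$$\rho_{\ell+1}\le Km\,\rho_\ell+CL^7m^5(9m)^\ell .$$
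As $K\ge9$, this gives
$$R^{\rm res}(\mathcal H_L)\le\rho_L\le(Km)^L(2+CL^8m^4)=2^{L^2+O(L\log L)}.\qquad\square$$

## 4 THE EXPONENT TWO IS OPTIMAL

**Theorem 4.1 (Quadratic derandomization).** *For proper learning of any finite binary class with a hidden order,*
$$D\le2(R^{\rm fix})^2\le2(R^{\rm res})^2 .$$

*Proof idea.* A minimal inconsistent set of $k$ examples forces $(k+1)/2$ expected queries, so $k\le2R^{\rm fix}$. At each step of the hardness game, the examples that preserve hardness contain such a set. One of them therefore rejects the learner's next relevant query with probability at least $1/(2R^{\rm fix})$. Appending these examples in turn builds one hard order (Appendix B).

Together, Theorems 3.1 and 4.1 show that $2$ is the least $\alpha$ for which $D=O((R^{\rm res})^\alpha)$ holds on all finite binary classes.

## 5 RESELECTION CAN ERASE THE ADVANTAGE

Let $q\ge4$ and $n=4q^2$. A *node* is a sequence $v=(A_1,\dots,A_i)$ of $q$-element subsets of $[n]$, of depth $0\le i\le q$. Each node $v$ has a *row* of points $(v,x)$, $x\in[n]$.

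The *subset tree* $\mathcal T_q$ has a concept $(v,B)$ for every node $v$ and every $B\subseteq[n]$ with $1\le|B|<q$. Its positive points are $A_\ell$ in row $(A_1,\dots,A_{\ell-1})$ for each $\ell\le i$, together with $B$ in row $v$.

**Theorem 5.1 (Protocol separation).** *With a hidden order, proper queries and the label-only convention,*
$$R^{\rm fix}(\mathcal T_q)=O(q^2),\qquad q^3/4\le R^{\rm res}(\mathcal T_q)\le D(\mathcal T_q)=O(q^3).$$

*Proof idea.* A fixed target has $q$ positive points in every row of its path except the last, so random search crosses each of those rows in $O(q)$ queries. A reselecting environment treats each row as the last, with only two positive points. After the learner has searched that row, the environment enlarges the pair to a $q$-set and continues below it (Appendix C).

## 6 RELATED WORK

The closest work is Anonymous (2026), which poses the question and solves the singleton case. Order-induced teachers and target reselection come from Braverman et al. (2026).

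Maass (1991) showed that randomized proper learners can gain substantially against an oblivious sequence of examples. His learner also sees the examples it classifies correctly, while ours sees only the first violation. Gavinsky and Owshanko (2004) show that, at the level of learnability, a classical equivalence oracle gains nothing from knowing the learner's coins. Li (2026) proves an exponential deterministic–randomized gap for an ERM oracle, in a setting where a hidden order defines the class itself. Arunachalam et al. (2026) exhibit a quadratic gap for membership queries with bounded error. The last two results use other oracles and a fixed target.

Minimal inconsistent sets underlie the strong consistency dimension, or dual Helly number, $k$ (Balcázar et al., 2002). Hanneke et al. (2021) prove the classical proper bound $O(dk\log k)$. Theorem 4.1 uses the same parameter but compares directly with the randomized value.

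Several ingredients of Section 3 are borrowed ideas. Making one expensive search expose the outcomes of many others comes from pointer functions (Göös et al., 2018). Ambainis et al. (2017) used them for a nearly quadratic separation of deterministic and zero-error decision trees. Our track weights follow randomized weighted majority (Littlestone and Warmuth, 1994), and our audit calendar is the binary-counter schedule of Bentley and Saxe (1980).

## 7 CONCLUSION

With a hidden order and a reselected target, the optimal derandomization exponent for proper learning of finite binary classes is two. The constant gap on singletons thus grows to a nearly quadratic one, and no further. Reselection also has a polynomial cost of its own for randomized learners. Appendix D lists what remains open.

## AI USE STATEMENT

An AI system developed the results and wrote the text. The proofs have not been checked by a human or by a proof assistant.

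## REPRODUCIBILITY STATEMENT

Section 3.4 and Appendices A–C prove all new results. They rely on no computation and on no outside theorem other than the Markov and Chernoff inequalities.

## REFERENCES

A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, and J. Smotrovs. Separations in query complexity based on pointer functions. *Journal of the ACM*, 64(5), 2017.

D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Anonymous. Randomization is necessary for learning from symmetric equivalence queries. Submitted to ICLR 2027, 2026.

S. Arunachalam, A. S. Gilani, and N. S. Mande. Optimal quantum-classical separations for exact learning. arXiv:2609.38073, 2026.

J. L. Balcázar, J. Castro, D. Guijarro, and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288(2), 2002.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

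M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from equivalence queries, revisited. *COLT*, 2026. arXiv:2604.04535.

D. Gavinsky and A. Owshanko. PExact = Exact learning. *COLT*, 2004.

M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. *SIAM Journal on Computing*, 47(6), 2018.

S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021. arXiv:2102.01646.

X. Li. An exponential deterministic–randomized gap in ERM-oracle complexity for thresholds on an unknown order. arXiv:2609.10196, 2026.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

W. Maass. On-line learning with an oblivious environment and the power of randomization. *COLT*, 1991.

## A DEFERRED PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.2

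Let $e=E(\mathcal G)$. The adversary maintains a schedule and record $(w,\eta)$, initially empty. Each cell has its own adversary for $\mathcal G$, which can reject $e$ queries consistently.

The first $e$ queries with track $j$ are assigned to cell $(j,1)$, the next $e$ to cell $(j,2)$, and so on. Just before moving from $(j,i)$ to $(j,i+1)$, the adversary appends $j$ to $w$. It sets $\eta(j,i)$ to a concept satisfying the $e$ examples produced in $(j,i)$.

Suppose a query $(w',j,g)$ is assigned to $(j,i)$. Let $(v,\theta)$ be the value of $(w,\eta)$ when that cell opened; for $i=1$ both are empty. Give $g_i$ to the cell's adversary and obtain a violated example $(x,y)$. Return the point $(v,\theta,j,x,y)$ with label $y$. By (1), the query has label $1-y$ there, whether or not it matches.

Once track $j$ has received $me$ queries, answer its further queries in the same way in cell $(j,m)$, with any $x$ and with $y=1-g_m(x)$.

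After $m^2e$ queries, some track $k$ has received at most $me$. Choose $g$ to agree with $\eta$ on the closed cells of $k$ and to satisfy the examples produced in its open cell. The concept $(w,k,g)$ matches every pair $(v,\theta)$ that was used. At a returned point of another track, its label is $b=y$. At a returned point of cell $(k,i)$, its label is $g_i(x)=y$. Hence all answers are consistent. □

### A.2 The learner's state

Both upper bounds maintain a schedule $w$, a record $\eta$ for $w$, and a set $A$ of surviving tracks. Initially $w$ is empty and $A=[m]$. Let $W_j$ be the set of concepts of track $j$ that match $(w,\eta)$. The invariant is
$$\text{every concept satisfying all received examples lies in }\textstyle\bigcup_{j\in A}W_j. \tag{2}$$

For $j\in A$ and $\gamma\in\mathcal G$, the *canonical query* $h_j(\gamma)\in W_j$ has schedule exactly $w$. It holds the values of $\eta$ in the closed cells of $j$, and $\gamma$ in the remaining cells. All queries below are canonical.

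Classify a point $(v,\theta,k,x,b)$ as follows. Each stated property follows from (1).

- It is *future* if $v\not\preceq w$. Every canonical query has label $1-b$ there. Every concept with label $b$ there matches $(v,\theta)$.
- It is *$j$-local* if $v\preceq w$, $k=j$, $n_j(v)=n_j(w)$, and $\theta$ agrees with $\eta$ on track $j$. A member of $W_j$ with $\gamma$ in cell $(j,n_j(w)+1)$ has label $\gamma(x)$ there. We read a $j$-local example with label $y$ as the example $(x,y)$ for $\mathcal G$.
- It is *$j$-settled* otherwise. All members of $W_j$ have the same label there. Indeed, $v\preceq w$, so whether they match depends only on closed cells. If they match and $k=j$, then $n_j(v)<n_j(w)$, so the label is also read from a closed cell.

After each response, update the state by three rules.

1. Suppose the point is future, so its returned label is $b$. If $w\not\preceq v$, delete all tracks from $A$. Otherwise delete each track on whose currently closed cells $\theta$ differs from $\eta$, and replace $(w,\eta)$ by $(v,\theta)$. Call this replacement an *extension*.
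2. If the point is not future, delete every track $j$ for which it is $j$-settled with the wrong label.
3. Delete every track $j$ whose received $j$-local examples are inconsistent with $\mathcal G$.

Each rule preserves (2). In particular, $A=\varnothing$ certifies inconsistency. We use three further facts.

**(F1)** There are at most $m(m-1)$ extensions, since each lengthens $w$.

**(F2)** A response to $h_j(\gamma)$ is $j$-local, or causes an extension, or deletes $j$.

**(F3)** While $j$ survives, $W_j$ can only shrink. While its open cell also stays the same, so does the set of $j$-local points. This is because the word $v$ of such a point must be the shortest prefix of $w$ with $n_j(v)=n_j(w)$.

### A.3 Proof of Proposition 3.3

Fix a hidden list $\Lambda$. The refuter works in phases until a query passes or $A$ is empty.

At the start of a phase, it chooses $j\in A$ with probability proportional to $2^{-n_j(w)}$ and starts a fresh refuter for $\mathcal G$. It submits each inner query $\gamma$ as $h_j(\gamma)$. A $j$-local response is forwarded to the inner refuter. After an extension, the same $\gamma$ is submitted in the new state. The phase ends as soon as a query passes, $j$ is deleted, or the open cell of $j$ closes.

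By (F3), the $j$-local entries of $\Lambda$ form one fixed list throughout the phase. Every forwarded response is the first entry of that list violated by $\gamma$. If the forwarded responses become inconsistent, rule 3 ends the phase. Conditionally on the past and on $j$, the phase therefore contains at most $r$ inner queries in expectation. By (F1) and (F2), resubmissions add at most $m^2$ queries over all phases. It remains to bound the expected number of phases by $8m$.

**The list determines a schedule.** Call an entry *affirmative* if its label equals the coordinate $b$ of its point. Take the longest initial part of $\Lambda$ in which the words $v$ of the affirmative entries are pairwise comparable under $\preceq$. Let $\omega$ be the longest of those words, or the empty word if there are none.

We claim that $w\preceq\omega$ throughout the run. Suppose an entry with word $v$ causes an extension. This entry is affirmative. The query satisfied every earlier affirmative entry, so all their words are prefixes of $w$, and hence of $v$. The entry therefore lies in the initial part just defined, and $v\preceq\omega$.

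**Counting phases.** Let $\Phi=\sum_{k\in A}2^{-n_k(w)}$. It starts at $m$, never increases, and is at least $2^{-(m-1)}$ while $A\ne\varnothing$.

At the start of a phase, let $\tau_k$ be the position of the next occurrence of $k$ in $\omega$ after $w$, with $\tau_k=\infty$ if there is none. Call $j$ *late* if the surviving tracks with $\tau_k\le\tau_j$ have total weight at least $\Phi/2$. The tracks that are not late have total weight below $\Phi/2$, as one sees by considering the one with largest $\tau_j$. So each phase chooses a late track with conditional probability at least $1/2$.

At most $m$ phases end with a pass or with deletion of the chosen track. In any other phase with a late track $j$, the word $w$ grows to include position $\tau_j$. The weight of each track with $\tau_k\le\tau_j$ is then at least halved, so $\Phi$ falls to at most $3\Phi/4$. The number of these phases is at most
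$$\frac{m-1+\log_2m}{\log_2(4/3)}\le3m\qquad(m\ge16).$$
Thus every run has at most $4m$ phases with a late track, and the expected number of phases is at most $8m$. □

### A.4 Proof of Proposition 3.4

Fix an arena over $S_m(\mathcal G)$, with domain $Z$ and spectators $F$. Elements of $Z$ inherit the types of their images, and the learner maintains the state of Appendix A.2.

For $j\in A$, let $Z_j$ be the set of $j$-local elements. These are $k$-settled for every other surviving track $k$, so all members of $W_k$ restrict to one known function $f_k$ on $Z_j$. Put
$$F_j=\{f|_{Z_j}:f\in F\}\cup\{f_k:k\in A\setminus\{j\}\}.$$
Invariant (2) and rule 2 give the following.

**(F4)** On $Z_j$, a legal target from track $j$ acts as a member of $\mathcal G$, and every other legal target acts as a member of $F_j$. A response in $Z_j$ that contradicts a member of $F_j$ deletes a track or ends the game.

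Call a round a *change* if it causes an extension, a deletion, or the end of the game. By (F1), there are at most $m^2+1$ changes.

#### At least $K$ surviving tracks

We describe an *attempt* that uses at most $tKT\lambda$ rounds and produces a change with conditional probability at least $1/2$. An attempt stops at its first change. The learner repeats attempts while $|A|\ge K$, at total expected cost at most $2(m^2+1)\,tKT\lambda$.

**The reference lists.** Choose a set $J$ of $K$ surviving tracks. For $j\in J$, the set $F_j$ is nonempty because $K\ge2$. Keep the elements of $Z_j$ on which all members of $F_j$ agree, give them that common label, and arrange them in the hidden order. Read as examples for $\mathcal G$, they form a list $\Lambda_j$ that is fixed throughout the attempt.

A round querying $h_j(\gamma)$ is *honest* if the named target is not from track $j$ and no swap occurs.

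**(F5)** An honest round that is not a change returns the first entry of $\Lambda_j$ violated by $\gamma$.

Indeed, (F2) and (F4) show that the response is an entry of $\Lambda_j$. The target agrees with every entry of $\Lambda_j$, so $\gamma$ violates no earlier one.

**The procedure.** For each $j\in J$, draw and fix the coins of a fresh refuter for $\mathcal G$. Its *true run* is its run on $\Lambda_j$. Let $\ell_j$ be the number of queries in that run, so that $\mathbb E\ell_j\le r$.

The learner keeps a table of slots $(j,\tau)$, each holding a query and a tentative answer. For $\tau=1,\dots,T$, it performs two operations.

1. *Add queries.* For each $j\in J$, replay refuter $j$ from the beginning, answering each query from the earliest slot of track $j$ that holds it. Put the first query with no such slot into $(j,\tau)$. If the replay halts, meets an impossible answer, or exceeds $T$ queries, put an arbitrary query there instead. Replays use no rounds.
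2. *Audit.* Let $2^\nu$ be the largest power of two dividing $\tau$. Consider the $a=K2^\nu$ slots $(j,\sigma)$ with $j\in J$ and $\tau-2^\nu<\sigma\le\tau$. On each of $ta$ rounds, draw one of these slots uniformly and independently, and submit its query $\gamma$ as $h_j(\gamma)$. Then overwrite the answer in each of these slots with its most frequent response during this audit. Ties and undrawn slots are resolved arbitrarily.

A slot takes part in at most one audit for each value of $\nu$. There are therefore at most $KT\lambda$ pairs of a slot and an audit containing it, and at most $tKT\lambda$ rounds.

**Each audit is accurate on all but seven tracks.** Call track $j$ *heavy* in an audit if the named target is from track $j$ on more than one eighth of its rounds. At most seven tracks are heavy.

Fix an audit and one of its slots, belonging to track $j$. If the attempt stops during the audit, complete the audit with dummy draws for this analysis. The number $Y$ of draws of the slot is binomial with mean $t$. By Chernoff's bound,
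$$\Pr[Y\le3t/4]\le e^{-t/32}.$$

Let $U$ count the rounds whose named target is from track $j$, and let $B$ count those of them on which the slot is drawn. The target is named before the draw, and $1+1/a\le e^{1/a}$. Hence $2^Be^{-U/a}$ is a nonnegative supermartingale starting at $1$, and
$$\Pr[B\ge t/4\text{ and }U\le ta/8]\le e^{t/8}2^{-t/4}\le e^{-t/32}.$$

By a union bound, one of these events occurs for some slot and audit with probability at most $2KT\lambda e^{-t/32}\le1/4$. Suppose none occurs. In a completed audit, a slot of a non-heavy track then has fewer than $t/4+s\le3t/8<Y/2$ draws that are not honest. By (F5), its new answer is *correct*, meaning that it is the answer given by $\Lambda_j$. This answer has also actually been received.

**Some true run advances at every step.** By Markov's inequality, $\sum_j\ell_j<T$ with probability at least $3/4$. With probability at least $1/2$, this inequality and the preceding accuracy statement both hold. Suppose that they do, and that the attempt finishes without a change.

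Consider the table just before step $\tau$. The binary expansion of $\tau-1$ partitions $\{1,\dots,\tau-1\}$ into at most $\lambda$ consecutive blocks, whose lengths are decreasing powers of two. Each block was last audited, as a whole, at the step of its right endpoint. So all current answers come from at most $\lambda$ audits. Since $K>7\lambda$, some track $j\in J$ is heavy in none of them, and all its answers are correct.

The replay for this track follows its true run, which has fewer than $T$ queries. The replay cannot complete that run. A passing query has no correct example as its answer, and an inconsistent set of received answers would have deleted $j$. Step $\tau$ therefore adds a query of the true run that was absent from the table for track $j$.

This happens at each of the $T$ steps, so $\sum_j\ell_j\ge T$, a contradiction. Hence the attempt produces a change with probability at least $1/2$.

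#### Fewer than $K$ surviving tracks

Choose any $j\in A$. Start an inner game over $\mathcal G$ with domain $Z_j$, the inherited order, spectators $F_j$, and $s+m^2$ swaps. Use a strategy of expected cost at most $\rho(\mathcal G,s+m^2)+\varepsilon$.

Submit each inner query $\gamma$ as $h_j(\gamma)$, and forward $j$-local responses. Abandon the inner game when any track is deleted, the open cell of $j$ closes, or the outer game ends. After any other extension, resubmit $\gamma$. After abandoning an inner game, start a new one unless the outer game has ended.

The inner learner faces a legal environment. By (F3), its arena remains valid until the game is abandoned. By (F4), each outer target restricts to a member of $\mathcal G\cup F_j$ that satisfies the inner responses. The target named when $\gamma$ is first submitted was chosen before $\gamma$ was drawn. The target that finally answers $\gamma$ can differ from it only through an outer swap or a resubmission. We count such a difference as one inner swap, and there are at most $s+m^2$ of them.

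If the inner responses eliminate all of $\mathcal G$, rule 3 deletes $j$. If they eliminate a spectator, (F4) applies. In both cases the inner game is abandoned. The last inner query may go unanswered, which only truncates a legal play.

Each inner game finishes with a deletion, the closing of a cell on its track, or the end of the outer game. There are therefore at most $(K-1)+(K-1)(m-1)+1\le Km$ inner games. Resubmissions add at most $m^2$ rounds in total. Letting $\varepsilon\to0$, this stage costs at most $Km\,\rho(\mathcal G,s+m^2)+m^2$. Adding the costs of the two stages proves the proposition. □

## B DETERMINISTIC VALUE AND QUADRATIC DERANDOMIZATION

Write $E=E(\mathcal H)$. Both proofs use the following observation. Let $e_1,\dots,e_i$ be consistent examples at distinct points. Suppose the order begins with these points and the fixed target satisfies these examples. Until some query satisfies them all, every response is the first violated $e_a$. The distribution of the first query that satisfies them all therefore depends only on $e_1,\dots,e_i$. Call this query the *first passing query*. It exists almost surely for any learner of finite worst-case expected cost.

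*Proof of Lemma 2.1.* If a consistent set $P$ is not $t$-hard, there is a query for which no counterexample $e$ makes $P\cup\{e\}$ $(t-1)$-hard. The empty set is not $(E+1)$-hard. Always choosing such a query, the learner would after $E+1$ rejections hold a consistent set that is not $0$-hard, which is impossible. Thus $E+1$ queries suffice under either protocol.

Conversely, fix a deterministic learner. Suppose that $i<E$ and that $\{e_1,\dots,e_i\}$ is $(E-i)$-hard. Choose an example $e_{i+1}$ that is violated by the first passing query and leaves an $(E-i-1)$-hard set. Its point is new, since the enlarged set is consistent and the query satisfies the old examples. Finally, put the $E$ points first in the order and fix a target satisfying all the examples. Each example is returned at least once, so the learner uses at least $E+1$ queries. □

*Proof of Theorem 4.1.* Fix a randomized learner of worst-case expected cost $R$ against fixed targets.

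**Minimal inconsistent sets have size at most $2R$.** Let $\{e_1,\dots,e_k\}$ be such a set. If two of its examples share a point, then $k=2\le2R$. Otherwise, minimality gives for each $I\in[k]$ a concept $c_I$ that violates only $e_I$. Instance $I$ has target $c_I$. Its order begins with the $k$ points in index order, except that the $I$th is moved behind the other $k-1$.

Every query $h$ violates some $e_i$; let $i(h)$ be the least such index. Fix the learner's coins and consider the reference run that always answers $e_{i(h)}$, defining the learner arbitrarily on impossible histories. In instance $I$, the real run agrees with the reference run until the first query with $i(h)=I$, and no earlier query is accepted. These times are distinct for distinct $I$ whenever they are finite, so their average is at least $(k+1)/2$. Averaging over the coins gives $k\le2R$.

**One hard order.** Suppose that $i<E$ and that $P=\{e_1,\dots,e_i\}$ is $(E-i)$-hard. The examples $e$ for which $P\cup\{e\}$ is $(E-i-1)$-hard form an inconsistent set. It contains an inconsistent subset of size at most $2R$. The first passing query therefore violates some member $e_{i+1}$ of that subset with probability at least $1/(2R)$. As before, its point is new.

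Put the resulting $E$ points first in the order and fix a target satisfying all the examples. Each example is returned with probability at least $1/(2R)$. Counting the accepted query, $R\ge1+E/(2R)$. Hence
$$D=E+1\le2R(R-1)+1\le2R^2 .$$
Take the infimum over learners. The second inequality of the theorem holds because keeping one target is a legal reselection policy. □

## C PROOF OF THE PROTOCOL SEPARATION

*Upper bounds in Theorem 5.1.* Fix a target. A positive example in row $v$ shows that the target's node extends $v$, possibly with equality. A set $A$ of $q$ positive examples in row $v$ shows that it extends the child $vA$. Let $v$ be the deepest node certified in these ways, initially the root. Let $P$ be the set of known positive points in its row, so that $|P|<q$.

If $P\ne\varnothing$, query $(v,P)$. Otherwise query $(v,\{x\})$, where $(v,x)$ has not been returned as negative.

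Each query contains all known positive points, so every positive response is new. There are at most $q^2+q$ of them. A negative response occurs only when $P=\varnothing$, and its point is the trial point $(v,x)$. There are at most $n$ negative responses at each of at most $q+1$ nodes. Choosing $x$ deterministically and using Lemma 2.1 gives $D=O(q^3)$.

Now choose $x$ uniformly among the eligible points. At a proper prefix of the target's node, the trial point is positive with probability at least $q/n=1/(4q)$. The response is then positive, which ends the trials at that node. These nodes contribute at most $q\cdot4q$ expected negative responses, and the target's own node contributes at most $n$. Thus $R^{\rm fix}=O(q^2)$. □

*Lower bound in Theorem 5.1.* For every node $v$, draw an independent uniform two-element set $Y_v\subseteq[n]$. Order the rows by depth, breaking ties in a fixed way. Within row $v$ use the natural order, except that $Y_v$ is moved to the end.

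The environment plays $q$ stages, starting at the root. During the stage at node $v$ its target is $(v,Y_v)$. All earlier responses will lie in rows of smaller depth. Condition on the learner's coins and on the pairs of smaller depth. This fixes $v$ and the earlier history, and leaves $Y_v$ uniform.

A query whose node does not extend $v$ differs from the target in a row of smaller depth. Its response does not depend on $Y_v$. A query whose node extends $v$ has a nonempty positive set $B$ in row $v$, and agrees with the target in all other rows of depth at most that of $v$. Its response is $((v,\min B),0)$ unless $\min B\in Y_v$. Call this last event a *hit*. The stage ends at the first hit or after $q^2$ rounds.

Until a hit, the run follows a reference run that does not depend on $Y_v$. Consequently
$$\Pr[\text{a hit}]\le q^2\cdot\frac2n=\frac12,\qquad
\Pr[\text{a hit with }B=Y_v]\le\frac{q^2}{\binom n2}\le\frac1{2q}.$$
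The stage thus has conditional expected length at least $q^2/2$.

After a hit with $B=Y_v$, the environment keeps its target for the rest of the run. Otherwise no query has been accepted, and every response lies in row $v$ or at smaller depth. At most $q^2$ points of row $v$ have been returned as negative, and every returned positive point of that row lies in $Y_v$. Let $A$ be the lexicographically first $q$-set that contains $Y_v$ and avoids the returned negative points. The concept $(vA,Y_{vA})$ satisfies all responses, so the next stage may begin at $vA$.

Each of the $q$ stages is reached with probability at least $1/2$. The expected total cost is therefore at least $q\cdot\frac12\cdot\frac{q^2}2=q^3/4$. Averaging over the pairs $Y_v$ gives one fixed order with at least this expected cost. □

## D OPEN PROBLEMS

**The lower-order factor.** Theorem 3.1 is within a factor $2^{O(\sqrt{\log N}\log\log N)}$ of the quadratic bound. Is $D=\Omega((R^{\rm res})^2)$ attained by a family of unbounded complexity?

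**Version-consistent queries.** Audits repeat eliminated hypotheses. What is the optimal exponent under reselection if every query must lie in the version space?

**The price of reselection.** By Theorems 4.1 and 5.1, the optimal exponent for bounding $R^{\rm res}$ in terms of $R^{\rm fix}$ lies in $[3/2,2]$. We have not determined it.
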